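# The Sample Complexity of Human-Aligned Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier advises a human expert, its confidence values should be both calibrated and aligned with the expert's own confidence. Corvelo Benz and Gomez Rodriguez showed that multicalibration achieves both properties, and hypothesized that dedicated algorithms could need less data. In this paper, we determine how much less. For an expert with $k$ confidence levels and a tolerance $\alpha$, multicalibration takes about $k/\alpha^2$ samples. We first show that, without assumptions on the classifier, human-aligned calibration takes just as many. We then show that, if the classifier is correlated with the label at every level of the expert's confidence, the sample complexity of human-aligned calibration with any fixed small loss of accuracy is

$$\frac1{\alpha^{2}}+\frac{k}{\alpha^{4/3}},$$

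up to a factor $\log k$. Thus the hypothesis holds for such classifiers, and the exponent $4/3$ cannot be improved. Further, we show that the saving requires randomized confidence values, and we determine how it depends on the number of values the classifier may display.

## 1 Introduction

Classifiers that support decisions in medicine, education or lending usually report a confidence value with each prediction. However, calibrated confidence values do not always lead people to the best decisions [2]. Corvelo Benz and Gomez Rodriguez [1] explained this by showing that, under calibration alone, every policy that is monotone in the classifier's and the decision maker's confidence may be suboptimal. They introduced *human-alignment*, under which some monotone policy is near-optimal. They also proved that multicalibration [3] over the decision maker's confidence levels gives both alignment and calibration.

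Multicalibration pays for each level separately. With $k$ levels of comparable probability and a fixed number of bins, the per-level analysis in [1], which builds on [4], requires $\tilde O(k/\alpha^2)$ samples. Every sample involves a judgment by the human expert. In Section 7 of [1], the authors hypothesize that algorithms designed for alignment may need less data. To the best of our knowledge, no better upper bound for human-aligned calibration is known, nor any lower bound beyond the $\Omega(1/\alpha^2)$ cost of estimating a mean.

**Our contributions.** We formulate human-aligned calibration as the problem of post-processing a given classifier, and we settle its sample complexity up to a logarithmic factor. We call a classifier *informative* if it is correlated with the label at every level. The table summarizes our results. In all rows but the first, the classifier is informative and its accuracy must be preserved up to a fixed tolerance.

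| Task | Samples |
|---|---|
| Aligned calibration, arbitrary classifier | $\tilde\Theta(k\alpha^{-2})$ |
| Multicalibration | $\tilde\Theta(k\alpha^{-2})$ |
| Aligned calibration, deterministic confidence values | $\Omega(k\alpha^{-2})$ |
| **Aligned calibration** | $\tilde\Theta(\alpha^{-2}+k\alpha^{-4/3})$ |
| Aligned calibration with at most $M$ values, $M$ at least a constant | $\tilde\Theta(\alpha^{-2}+k\delta_*^{-2})$ |

Here and throughout,

$$\delta_*=\max\big\{\alpha,\ \min\{\alpha^{2/3},\,M/k\}\big\}.\tag{1}$$

The upper bound comes from an algorithm that deliberately miscalibrates the individual levels, so that many levels can share one confidence value in a known order. The lower bound applies to every algorithm.

**Further related work.** Later work has studied the effect of alignment on utility in a human subject study [5], the regret of learning a policy when alignment is given [6], and calibration in other forms of human-AI teaming [7]. We study the cost of producing alignment. Okati et al. [8] post-process a classifier to be monotone within each group, whereas alignment also compares different groups.

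Collina et al. [9] show that multicalibration with polynomially many groups takes $\tilde\Theta(\alpha^{-3})$ samples, with errors weighted by group mass. Closest in spirit to our work, Lu et al. [10] show that another relaxation, calibrated multiaccuracy, takes $\tilde\Theta(\alpha^{-5/2})$ samples with randomized predictors and $\tilde\Theta(\alpha^{-8/3})$ with deterministic ones. That relaxation still requires an accurate mean in every group, while alignment only requires an order. Hu et al. [11] study online recalibration under an excess Brier loss constraint like the one we use.

We also use three existing ideas: randomized post-processing that meets additional constraints while keeping calibration [12], a one-step correction on an independent sample [13], and lower bounds from a prior with independent signs [14].

## 2 A Statistical Model of Human-Aligned Post-Processing

Let $P$ be the distribution of features $X$, the decision maker's confidence $H\in[k]=\{1,\dots,k\}$ and a label $Y\in\{0,1\}$. A given classifier provides a score $S=f_0(X,H)\in[0,1]$. The decision maker is *monotone* if $P(Y=1\mid H=h)$ is nondecreasing in $h$.

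An algorithm receives $f_0$ and $n$ independent samples from $P$. It returns a confidence function $B=f(X,H,U)\in[0,1]$ with finitely many values. Here $U$ is an independent uniform seed, which we treat as an additional feature. The function is *deterministic* if it ignores $U$.

We use the definitions of [1] and measure sets by their probability. All events below are determined by $(X,H,U)$, and conditions on events of probability zero are vacuous.

**Definition 1 (Calibration).** $B$ is $\alpha$-calibrated on an event $\mathcal S$ if some $\mathcal S'\subseteq\mathcal S$ with $P(\mathcal S')\ge(1-\alpha)P(\mathcal S)$ satisfies $|P(Y=1\mid B=b,\mathcal S')-b|\le\alpha$ for all $b$. It is $\alpha$-multicalibrated if it is $\alpha$-calibrated on every event $\{H=h\}$.

**Definition 2 (Human-aligned calibration).** $B$ is $\alpha$-aligned if there are events $\tilde{\mathcal S}_h\subseteq\{H=h\}$ with $P(\tilde{\mathcal S}_h)\ge(1-\alpha/2)P(H=h)$ such that, whenever $h\le h'$ and $b\le b'$,

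$$P(Y=1\mid B=b,\tilde{\mathcal S}_h)-P(Y=1\mid B=b',\tilde{\mathcal S}_{h'})\le\alpha .$$

It satisfies $\alpha$-aligned calibration if it is also $\alpha$-calibrated on the whole space.

For a monotone decision maker, one can satisfy Definition 2 with $O(\alpha^{-2})$ samples by always displaying an estimate of $P(Y=1)$. Since this discards the classifier, we also require accuracy.

**Definition 3 (Accuracy and informativeness).** $B$ is $\varepsilon$-accurate if $\mathbb E(B-Y)^2\le\mathbb E(S-Y)^2+\varepsilon$. An instance $(P,f_0)$ is $\kappa$-informative if $|\mathrm{Cov}(S,Y\mid H=h)|\ge\kappa$ for all $h$.

An informative score need not be calibrated or monotone, and the sign of the covariance may vary with $h$. We fix $\varepsilon,\kappa\in(0,1/4)$. This is the relevant range, since the best constant has Brier loss at most $1/4$ and the covariance never exceeds $1/4$. **All constants, including those in asymptotic notation, depend only on $\varepsilon$ and $\kappa$.**

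The *sample complexity* of a task on a class of instances is the least $n$ for which some algorithm succeeds with probability at least $2/3$ on every instance in the class.

## 3 Impossibility of Human-Aligned Calibration from Few Samples

We start with three tasks for which the cost of calibrating each level separately cannot be avoided. All proofs are in Appendix A.

**Theorem 4.** *There are $c,\alpha_0>0$ such that, for all $k\ge1$ and $\alpha\le\alpha_0$, each of the following tasks has sample complexity at least $ck/\alpha^2$, even if $H$ is uniform:*

1. *$\alpha$-aligned calibration on arbitrary instances, with no accuracy requirement;*
2. *$\varepsilon$-accurate $\alpha$-multicalibration on $\kappa$-informative instances;*
3. *$\varepsilon$-accurate $\alpha$-aligned calibration on $\kappa$-informative instances, using a deterministic confidence function.*

The first part shows that, in the distribution-free setting of [1], multicalibration is an optimal way to reach aligned calibration, up to a logarithm. The next result limits what informativeness and randomization can achieve together.

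**Theorem 5.** *There are $c,\alpha_0>0$ such that, for all $k\ge1$, $\alpha\le\alpha_0$ and $1\le M\le\infty$, the sample complexity of $\varepsilon$-accurate $\alpha$-aligned calibration with at most $M$ values on $\kappa$-informative instances is at least*

$$c\big(\alpha^{-2}+k\delta_*^{-2}\big)\ \ge\ c\big(\alpha^{-2}+k\alpha^{-4/3}\big).$$

*This holds even if $H$ is uniform, the decision maker is monotone, and $S$ depends only on one binary feature.*

To see where the exponent comes from, suppose $n=k/\delta^2$ with $\delta\gg\alpha$. Each probability $P(Y=1\mid H=h,B=b)$ then has an error of order $\delta$ that the algorithm cannot see, independently across levels. Suppose $r$ levels share a value $b$.

- Calibration needs their errors to average out, so $\delta/\sqrt r\lesssim\alpha$.
- Alignment needs their probabilities to increase with $h$ despite the errors. They must be spaced by about $\delta$, so $r\lesssim1/\delta$.

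Both conditions can hold only if $\delta^{3/2}\lesssim\alpha$. The proof makes this argument rigorous for arbitrary cell masses and arbitrary exceptional sets in Definitions 1 and 2.

## 4 Achieving Human-Aligned Calibration via Staircase Pooling

The argument above suggests placing the probabilities of consecutive levels on a staircase. An informative score makes this possible, because randomly exchanging high-score and low-score cases between two cells moves their probabilities in a controlled way. Our algorithm splits the sample in two and takes four steps, specified in Appendix A.3.

1. **Bin.** Within each level, bin the score and assign each bin to the nearest point $g$ of a fixed grid, according to its empirical label mean.
2. **Build staircases.** Group the levels into blocks of $r$ consecutive levels, where $r\approx\alpha^{-2/3}$ if $M=\infty$. Within a block, move the means of the bins assigned to $g$ so that they increase with $h$ in steps of order $1/r$ and average exactly to $g$.
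3. **Correct.** Use the second half of the sample to remove the first-order bias of the previous steps.
4. **Display.** Give these bins a common confidence value just below $g$, and make this value decrease from each block to the next.

Within a block, the staircase provides alignment. Between blocks, two cells with the same grid point are never compared by Definition 2, since the one with larger $h$ has smaller $b$.

**Theorem 6.** *There are $C,M_0>0$ such that the following holds for all $k\ge1$, $\alpha,\xi\in(0,1)$ and $M_0\le M\le\infty$. Suppose the instance is $\kappa$-informative, $P(H=h)\ge\gamma$ for all $h$, and*

$$n\ \ge\ C\left(\frac{\log(2/\xi)}{\alpha^2}+\frac{\log(2k/\xi)}{\gamma\,\delta_*^{2}}\right).$$

*Then, with probability at least $1-\xi$, staircase pooling returns an $\varepsilon$-accurate confidence function with at most $M$ values that satisfies $\alpha$-aligned calibration.*

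Combining our bounds, we obtain the following separation.

**Corollary 7.** *On $\kappa$-informative instances with $P(H=h)\ge1/(2k)$ for all $h$, and for $\alpha\le\alpha_0$, the sample complexity of $\varepsilon$-accurate $\alpha$-aligned calibration is*

$$\Omega\big(\alpha^{-2}+k\alpha^{-4/3}\big)\quad\text{and}\quad O\big(\alpha^{-2}+k\alpha^{-4/3}\log(2k)\big).$$

*That of $\varepsilon$-accurate $\alpha$-multicalibration is $\Omega(k\alpha^{-2})$ and $O(k\alpha^{-2}\log(2k))$.*

Up to the logarithm, the saving over multicalibration is therefore a factor $\min\{k,\alpha^{-2/3}\}$. In particular, if $k\log(2k)\le\alpha^{-2/3}$, aligned calibration takes the same order of data as calibration alone.

Theorems 5 and 6 also describe the role of the display. If $M\le\alpha k$, there is no saving. If $\alpha k\le M\le\alpha^{2/3}k$, the term that depends on $k$ is $k^3/M^2$. Larger values of $M$ bring no further improvement.

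## 5 Discussion and Limitations

**Scope.** Our rates are tight in $k$, $\alpha$ and $M$ up to $\log(2k)$. We have not optimized the dependence on $\varepsilon$ and $\kappa$, and the constants are too large for us to claim a gain at practical sample sizes. The hypothesis in [1] also concerns computation, which we do not address.

**Assumptions.** By Theorem 4, informativeness cannot simply be dropped from Theorem 6. We do not know whether monotonicity of the decision maker could replace it. The lower bound of Theorem 5 holds under both assumptions together.

**Confidence values.** When there are several blocks, our algorithm relies on very small differences between displayed values, which a person may not notice. Theorem 5 shows that, for large $k$, every algorithm that improves on multicalibration needs many distinct values. When $k\le\alpha^{-2/3}$, there is a single block and the displayed values are well separated.

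## 6 Conclusions

We have determined how far the data requirements of human-aligned calibration can be reduced. For arbitrary classifiers, and for deterministic confidence functions, they remain of order $k/\alpha^2$ at least. For informative classifiers, randomization lowers the cost of each level of human confidence from $\alpha^{-2}$ to $\alpha^{-4/3}$, and no algorithm attains a smaller exponent.

## References

[1] N. L. Corvelo Benz and M. Gomez Rodriguez. Human-aligned calibration for AI-assisted decision making. NeurIPS, 2023. arXiv:2306.00074.

[2] K. Vodrahalli, T. Gerstenberg and J. Zou. Uncalibrated models can improve human-AI collaboration. NeurIPS, 2022.

[3] Ú. Hébert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[4] C. Gupta and A. Ramdas. Distribution-free calibration guarantees for histogram binning without sample splitting. ICML, 2021.

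[5] N. L. Corvelo Benz and M. Gomez Rodriguez. Human-alignment influences the utility of AI-assisted decision making. arXiv:2501.14035, 2025.

[6] N. Corvelo Benz, E. Straitouri and M. Gomez-Rodriguez. Learning to decide with AI assistance under human-alignment. arXiv:2605.12646, 2026.

[7] E. Nalisnick, C. Zhang, S. Qian and Y. Wang. Human-AI teaming through the lens of calibration. arXiv:2606.10906, 2026.

[8] N. Okati, S. Tsirtsis and M. Gomez Rodriguez. On the within-group fairness of screening classifiers. arXiv:2302.00025, 2023.

[9] N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

[10] J. Lu, G. Noarov and A. Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.

[11] L. Hu, K. Tian and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.

[12] C. Lazar Reich and S. Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? arXiv:2002.07676, 2020.

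[13] A. Schick. On asymptotically efficient estimation in semiparametric models. Annals of Statistics, 1986.

[14] B. Yu. Assouad, Fano, and Le Cam. In Festschrift for Lucien Le Cam, 1997.

## A Proofs

### A.1 Additional Lemmas

A *cell* is a pair $(h,b)$ with mass $m_{hb}=P(H=h,B=b)>0$. Its mean is $p_{hb}=P(Y=1\mid H=h,B=b)$. With sums running over cells, define

$$\mathrm{Cal}=\sum_b\Big|\sum_hm_{hb}(p_{hb}-b)\Big|,\qquad \mathrm{Mul}=\sum_{h,b}m_{hb}|p_{hb}-b|,$$

$$\mathrm{Iso}=\sum_b\ \min_{q_1\le\dots\le q_k}\ \sum_hm_{hb}|p_{hb}-q_h| .$$

**Lemma 8 (Average errors).** *If $B$ satisfies $\alpha$-aligned calibration, then $\mathrm{Cal}\le2\alpha$ and $\mathrm{Iso}\le3\alpha/2$. If $B$ is $\alpha$-multicalibrated, then $\mathrm{Cal}\le\mathrm{Mul}\le2\alpha$.*

*Proof.* We have $\mathrm{Cal}=\sum_b|\mathbb E[(Y-b)\mathbf 1\{B=b\}]|$. The event $\mathcal S'$ of Definition 1 contributes at most $\alpha$ to this sum, and so does its complement. The same argument within each level bounds $\mathrm{Mul}$.

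For $\mathrm{Iso}$, fix $b$. Let $\tilde m_{hb}$ and $\tilde p_{hb}$ be the mass and label mean of $\{B=b\}\cap\tilde{\mathcal S}_h$. Set $q_h=\max\{\tilde p_{h'b}:h'\le h,\ \tilde m_{h'b}>0\}$, or $q_h=0$ if this set is empty. This sequence is nondecreasing, and alignment gives $|\tilde p_{hb}-q_h|\le\alpha$ whenever $\tilde m_{hb}>0$. Hence

$$m_{hb}|p_{hb}-q_h|\le\alpha\tilde m_{hb}+(m_{hb}-\tilde m_{hb}).$$

Summing over cells gives at most $\alpha+\alpha/2$. ∎

**Lemma 9 (Averaging versus ordering).** *Let $h$ range over a finite ordered set, let $m_h>0$, and let $\sigma_h$ be independent uniform signs. Let $p_h=\bar p_h+d_h\sigma_h$ with $|d_h|\ge d>0$. Suppose the numbers $\bar p_h$ lie in at most $J$ of the intervals $[jd,(j+1)d)$, $j\in\mathbb Z$. Put $W=\sum_hm_h$ and $V=(\sum_hm_h^2)^{1/2}$. Then, for every real $x$,*

$$\mathbb E\Big|x+\sum_hm_hp_h\Big|\ge\frac{dV}2,\qquad \mathbb E\min_{q\text{ nondecreasing}}\sum_hm_h|p_h-q_h|\ge\frac d4\big(W-4\sqrt J\,V\big).$$

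*Proof.* By symmetry and the triangle inequality, the first expectation is at least $\mathbb E|\sum_hm_hd_h\sigma_h|$. Khintchine's inequality, $\mathbb E|\sum_hx_h\sigma_h|\ge\|x\|_2/\sqrt2$, gives the first bound.

For the second, flip signs so that all $d_h>0$. Group the indices by the interval containing $\bar p_h$. Consider one group, and let $z$ be the midpoint of its interval. Every index in the group satisfies $\sigma_h(p_h-z)\ge d/2$.

Given $q$, set $\tau_h=1$ if $q_h\ge z$ and $\tau_h=-1$ otherwise. If $\tau_h\ne\sigma_h$, then $|p_h-q_h|\ge d/2$. Therefore

$$|p_h-q_h|\ge\tfrac d4(1-\tau_h\sigma_h).$$

Let $0=T_0,T_1,\dots,T_l$ be the partial sums of $m_h\sigma_h$ along the group. Since $\tau$ is nondecreasing there, the group's sum of $m_h\tau_h\sigma_h$ equals $T_l-2T_i$ for some $i$. Doob's $L^2$ inequality gives

$$\mathbb E\max_i(T_l-2T_i)\le2\,\mathbb E\max_i|T_i|\le4\Big(\sum_{h\text{ in the group}}m_h^2\Big)^{1/2}.$$

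By Cauchy–Schwarz, these bounds sum over the groups to at most $4\sqrt JV$. ∎

**Lemma 10 (Steering).** *Let $Q$ be a distribution of $(S,Y)$ with $|\mathrm{Cov}_Q(S,Y)|\ge\kappa/2$, and let $\bar s=\mathbb E_QS$. Fix $i_0,i_1\in[N]$. For every $t\in[0,1]^N$ with $t_{i_1}-t_{i_0}\ge\kappa/8$ and every $e\in\mathbb R^N$, there are functions $\Delta_i(s)=u_i+v_i(s-\bar s)$, depending continuously on $(t,e)$, such that*

$$\sum_i\Delta_i\equiv0,\qquad \mathbb E_Q[\Delta_i(S)(Y-t_i)]=e_i,\qquad |u_i|+|v_i|\le\frac{26N}{\kappa^2}\|e\|_\infty .$$

*Proof.* Set $u_{i_0}=-u_{i_1}=(\sum_ie_i)/(t_{i_1}-t_{i_0})$, and set all other $u_i$ to zero. Let

$$v_i=\frac{e_i-u_i(\mathbb E_QY-t_i)}{\mathrm{Cov}_Q(S,Y)} .$$

This gives the second identity. Since $\sum_iu_i=0$ and $\sum_iu_it_i=-\sum_ie_i$, we have $\sum_iv_i=0$, which gives the first. Finally, $|u_i|\le8N\|e\|_\infty/\kappa$ and $|v_i|\le18N\|e\|_\infty/\kappa^2$. ∎

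### A.2 Proof of Theorems 4 and 5

We first construct the hard instances. We then show that, if the sample is small, most of their parameters remain uniformly random given the data. Finally, we apply Lemma 9 to the algorithm's output.

**Hard instances.** Fix $\theta\in(0,1/2)$ with $\theta^2>\max\{\varepsilon,\kappa\}$, and let $\rho=(1-\varepsilon/\theta^2)/4$. Let $H$ be uniform on $[k]$, let $X$ be an independent uniform sign, and let $S=1/2+\theta X$. For $\sigma\in\{\pm1\}^k$, put $\theta_h=\theta+\delta\sigma_h$ and define

$$\text{Family I: } P(Y=1\mid X,H=h)=\tfrac12+\theta_hX,$$

$$\text{Family II: } P(Y=1\mid X,H=h)=\tfrac12+\delta\sigma_h .$$

We use Family II for Theorem 4(1) and Family I for all other claims. We always take $\delta=O(\alpha^{2/3})$. Hence, if $\alpha_0$ is small enough,

$$\delta\le\tfrac12\big(\tfrac12-\theta\big),\qquad\theta(\theta-\delta)\ge\kappa,\qquad\frac{\varepsilon+\delta^2}{(\theta-\delta)^2}\le1-3\rho.\tag{2}$$

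In Family I, $\mathrm{Cov}(S,Y\mid H=h)=\theta\theta_h\ge\kappa$ and $P(Y=1\mid H=h)=1/2$. So the instance is informative and the decision maker is monotone.

For a fixed confidence function, the masses $m_{hb}$ do not depend on $\sigma$, and

$$p_{hb}=\bar p_{hb}+\delta a_{hb}\sigma_h .$$

In Family I, $a_{hb}=\mathbb E[X\mid H=h,B=b]$ and $\bar p_{hb}=1/2+\theta a_{hb}$. In Family II, $a_{hb}=1$ and $\bar p_{hb}=1/2$. These quantities do not depend on $\sigma$ either.

**Every task needs $\Omega(\alpha^{-2})$ samples.** With the same $X$, $H$ and $S$, consider the two instances $P(Y=1\mid X,H)=1/2+\theta X\pm3\alpha$. Both are informative and have a monotone decision maker. By Lemma 8, success implies $|\mathbb EB-\mathbb EY|\le2\alpha$. Since $\mathbb EB$ is the same on both instances, no output succeeds on both. The two laws of the sample must therefore be at total variation distance at least $1/3$. Their Kullback–Leibler divergence is $O(n\alpha^2)$, so Pinsker's inequality gives $n=\Omega(\alpha^{-2})$.

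**Most signs remain hidden.** Draw $\sigma$ uniformly. Condition on the sampled pairs $(X,H)$, of which $n_h$ have level $h$. The label vectors of different levels are independent. That of level $h$ has law $L_h^+$ or $L_h^-$, according to $\sigma_h$. By (2) and Pinsker's inequality, these two laws are at total variation distance $\chi_h=O(\delta\sqrt{n_h})$. We can write

$$L_h^\pm=(1-\chi_h)L_h^0+\chi_h\tilde L_h^\pm$$

for suitable probability laws $L_h^0$ and $\tilde L_h^\pm$.

Generate the labels as follows. Independently of $\sigma$ and of the other levels, declare level $h$ *exposed* with probability $\chi_h$, and draw its labels from $\tilde L_h^{\sigma_h}$. Otherwise, declare it *hidden* and draw its labels from $L_h^0$.

Let $\mathcal F$ consist of the sample, the algorithm's randomness, the set of exposed levels and their signs. Given $\mathcal F$, the output is fixed, and the hidden signs are independent and uniform.

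By Jensen's inequality, the expected fraction of exposed levels is $O(\delta\sqrt{n/k})$. Suppose that

$$n\le c_1k/\delta^2\tag{3}$$

for a small enough constant $c_1$. By Markov's inequality, at most $\rho k$ levels are exposed, with probability at least $9/10$. From now on, fix such an outcome of $\mathcal F$. Expectations of $\mathrm{Cal}$, $\mathrm{Iso}$ and $\mathrm{Mul}$ are over the hidden signs.

**An accurate output depends on the hidden signs.** Call a cell *live* if its level is hidden and $|a_{hb}|\ge\rho$. Let $W$ be the total mass of live cells. In Family II, $W\ge1-\rho\ge\rho$. In Family I, for every $\sigma$,

$$\mathbb E(S-Y)^2=\tfrac14-\sum_{h,b}m_{hb}\theta_h^2+\delta^2,\qquad \mathbb E(B-Y)^2\ge\tfrac14-\sum_{h,b}m_{hb}\theta_h^2a_{hb}^2 .$$

If $B$ is $\varepsilon$-accurate for some $\sigma$, then $\sum m_{hb}\theta_h^2(1-a_{hb}^2)\le\varepsilon+\delta^2$. By (2), this gives $\sum m_{hb}a_{hb}^2\ge3\rho$. The cells with $|a_{hb}|\ge\rho$ then have mass at least $3\rho-\rho^2\ge2\rho$, so $W\ge\rho$. We may therefore assume $W\ge\rho$, since otherwise the algorithm fails.

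**Expected errors.** Put $d=\rho\delta$. Let $J$ be the number of intervals $[jd,(j+1)d)$ that contain $\bar p_{hb}$ for some live cell, so that $J\le2/d$. Let

$$V=\sum_b\Big(\sum_{h:(h,b)\text{ live}}m_{hb}^2\Big)^{1/2}.$$

For each $b$, apply Lemma 9 to the live cells with value $b$. For $\mathrm{Cal}$, first condition on the signs of all other levels. For $\mathrm{Iso}$, drop the other cells. Summing over $b$,

$$\mathbb E\,\mathrm{Cal}\ge\frac{dV}2,\qquad\mathbb E\,\mathrm{Iso}\ge\frac d4\big(W-4\sqrt JV\big).\tag{4}$$

Use the first inequality if $V\ge W/(8\sqrt J)$, and the second otherwise. In both cases, $F=\mathrm{Cal}+\mathrm{Iso}$ satisfies

$$\mathbb EF\ge\frac{dW}{16\sqrt J}\ge\frac{\rho^2\delta}{16\sqrt J}.\tag{5}$$

Changing one sign changes $F$ by at most $4\delta/k$. The Efron–Stein inequality thus gives $\mathrm{Var}\,F\le4\delta^2/k$. By Lemma 8, success requires $F\le4\alpha$. If $\mathbb EF\ge8\alpha$, Chebyshev's inequality yields

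$$\Pr(\text{success}\mid\mathcal F)\le\frac{16\delta^2}{k(\mathbb EF)^2}.\tag{6}$$

**Choice of $\delta$.** Let $A$ be a large constant, and let $A'$ be a constant that is large given $A$. In each case below, $\mathbb EF\ge8\alpha$.

*Case 1: Theorem 5 with $M/k\ge\alpha^{2/3}$.* Take $\delta=A\delta_*=A\alpha^{2/3}$. By (5) and $J\le2/d$, we have $\mathbb EF\ge\rho^{5/2}\delta^{3/2}/23$. The bound (6) is $O(1/(k\delta))$, which is at most $1/10$ if $k\ge A'\alpha^{-2/3}$.

*Case 2: Theorem 5 with $M/k<\alpha^{2/3}$.* Take $\delta=A\delta_*=A\max\{\alpha,M/k\}$. We may assume that the output has at most $M$ values. Since $m_{hb}\le1/k$, Cauchy–Schwarz gives $V\le\sqrt{M/k}\le\sqrt{\delta/A}$. Hence $4\sqrt JV\le4\sqrt{2/(\rho A)}\le\rho/2$, and (4) gives $\mathbb EF\ge\rho^2\delta/8$. The bound (6) is at most $1/10$ if $k\ge A'$.

*Case 3: Theorem 4(1) and 4(3).* Take $\delta=A\alpha$. In Family II, $J=1$. For a deterministic function in Family I, $a_{hb}\in\{0,\pm1\}$, so $J\le2$. By (5), $\mathbb EF\ge\rho^2\delta/23$. The bound (6) is at most $1/10$ if $k\ge A'$.

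*Case 4: Theorem 4(2).* Take $\delta=A\alpha$ and use $F=\mathrm{Mul}$ instead. The derivation of (6) is unchanged. Each live cell contributes at least $dm_{hb}$ in expectation, so $\mathbb EF\ge\rho^2\delta$. The bound (6) is at most $1/10$ if $k\ge A'$.

In every case, if $k$ is above the stated threshold and (3) holds, the success probability averaged over $\sigma$ is at most $1/5$. Hence $\Omega(k/\delta^2)$ samples are necessary. If $k$ is below the threshold, then $k/\delta^2=O(\alpha^{-2})$, and the same conclusion follows from the $\Omega(\alpha^{-2})$ bound. Together, the two bounds give $\Omega(\alpha^{-2}+k/\delta^2)$, which proves both theorems. ∎

### A.3 Proof of Theorem 6

We first specify the algorithm, and then verify alignment, calibration and accuracy.

**Parameters.** Set

$$N=\big\lceil\max\{10/\varepsilon,\,8/\kappa\}\big\rceil,\qquad\beta=N^{-2},\qquad w=1/\lceil104N^3/\kappa^2\rceil,\qquad M_0=2/w,$$

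$$r=\big\lceil\max\{\alpha^{-2/3},\,2k/(wM)\}\big\rceil,\qquad\eta=c_2\delta_* .$$

Here $c_2$ is a sufficiently small constant, and $C$ is chosen after it. No constant hidden in $O(\cdot)$ below depends on $c_2$ or $C$. We will use

$$26Nw/\kappa^2\le\beta/4,\qquad w\le\kappa/16,\qquad w\le\beta\kappa/2 .$$

Partition $[0,1]$ into equal intervals $I_1,\dots,I_N$ with midpoints $s_1,\dots,s_N$. Write $\mathbf 1_h=\mathbf 1\{H=h\}$ and $\nu_h=P(H=h)$, and write $P[\cdot]$ for expectation under $P$. Let $P_1$ and $P_2$ be the empirical distributions of two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. Let $Q_h=P_1(\cdot\mid H=h)$.

A *routing rule* is a family of nonnegative functions $K_{hi}$ of the score with $\sum_iK_{hi}\equiv1$ for every $h$. It sends a case with $H=h$ and $S=s$ to *piece* $(h,i)$ when $U$ falls in an interval of length $K_{hi}(s)$.

**The good event.** Let $\Phi$ consist of the $2N+2$ functions $\mathbf 1\{S\in I_i\}$, $Y\mathbf 1\{S\in I_i\}$, $S$ and $SY$. Call subsample $\ell$ *good* if

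$$|(P_\ell-P)[\mathbf 1_h\phi]|\le\eta\nu_h\qquad\text{for all }h\in[k]\text{ and }\phi\in\Phi .$$

By Bernstein's inequality, each condition fails with probability at most $2\exp(-n'\eta^2\gamma/3)$. So both subsamples are good with probability at least $1-\xi/2$.

Suppose $K(s)=x\mathbf 1\{s\in I_i\}+u+vs$ and $t\in[0,1]$. Both $\psi=K(S)$ and $\psi=K(S)(Y-t)$ are linear combinations of $\Phi$. For a good subsample, they satisfy

$$|(P_\ell-P)[\mathbf 1_h\psi]|=O\big((|x|+|u|+|v|)\,\eta\nu_h\big),\tag{7}$$

even if the coefficients depend on the data. In particular, $P_1[\mathbf 1_h]=(1+O(\eta))\nu_h$ and $|\mathrm{Cov}_{Q_h}(S,Y)|\ge\kappa-O(\eta)\ge\kappa/2$.

Steps 1 and 2 use only the first subsample and are well defined when it is good. Step 3 is well defined when both are good. If a step is not well defined, the algorithm returns an arbitrary function.

**Step 1: Bin.** At every level, start from the rule

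$$K^0_i(s)=(1-1/N)\mathbf 1\{s\in I_i\}+\beta .$$

Let $\hat p_{hi}=Q_h[K_i^0Y]/Q_h[K_i^0]$. Let $g_{hi}$ be a point of the grid $\{w/2,3w/2,\dots,1-w/2\}$ nearest to $\hat p_{hi}$. For every $s$,

$$\sum_iK_i^0(s)\,|s-s_i|\le2/N.\tag{8}$$

Replace $S$ by the midpoint of its piece in $\mathrm{Cov}_{Q_h}(S,Y)=Q_h[S(Y-Q_h[Y])]$. By (8), this gives

$$\kappa/2\le\max_i|\hat p_{hi}-Q_h[Y]|+2/N .$$

Since $Q_h[Y]$ is an average of the $\hat p_{hi}$, their largest and smallest values differ by at least $\kappa/4$. Let $i_1$ and $i_0$ attain these values. With these indices, Lemma 10 applies to $Q_h$ and to every $t\in[0,1]^N$ with $\max_i|t_i-\hat p_{hi}|\le w$.

**Step 2: Build staircases.** Split $[k]$ into consecutive blocks of $r$ levels, the last possibly shorter. If $h$ is the $a$-th level of its block, set $\varphi_h=aw/(4r)$.

A *pool* $G$ is a nonempty set consisting of all pieces with a given block index $j_G$ and a given grid point $g_G$. The number $L$ of pools satisfies

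$$L\le\lceil k/r\rceil/w\le\min\big\{M,\ (1+k\alpha^{2/3})/w\big\}.\tag{9}$$

Given offsets $o=(o_G)\in[0,w/4]^L$, define the target of piece $(h,i)\in G$ as

$$t_{hi}=g_G+\varphi_h-o_G .$$

Then $|t_{hi}-g_G|\le w/4$, so $t_{hi}\in[0,1]$ and $|t_{hi}-\hat p_{hi}|\le w$.

At each level, apply Lemma 10 with these targets and with $e_i=-Q_h[K_i^0(Y-t_{hi})]$, noting that $|e_i|\le w$. Add the resulting functions to $K^0$. This gives a routing rule $K^1$, continuous in $o$, such that

$$|K^1_{hi}-K_i^0|\le\beta/4,\qquad Q_h[K^1_{hi}(Y-t_{hi})]=0.\tag{10}$$

The weights $\omega_{hi}(o)=P_1[\mathbf 1_hK_{hi}^1]$ are positive. Therefore

$$o\ \mapsto\ \left(\frac{\sum_{(h,i)\in G}\omega_{hi}(o)\varphi_h}{\sum_{(h,i)\in G}\omega_{hi}(o)}\right)_G$$

is a continuous map of $[0,w/4]^L$ into itself. Choose $o$ to be a fixed point, which exists by Brouwer's theorem.

Define $\psi_{hi}=\mathbf 1_hK^1_{hi}(S)(Y-g_{hi})$ and $\Psi_G=\sum_{(h,i)\in G}\psi_{hi}$. By (10) and the choice of $o$,

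$$P_1[\Psi_G]=\sum_{(h,i)\in G}\omega_{hi}(\varphi_h-o_G)=0.\tag{11}$$

**Step 3: Correct.** Apply Lemma 10 again to each $Q_h$, now with $t_i=g_{hi}$ and $e_i=(P_1-P_2)[\psi_{hi}]/P_1[\mathbf 1_h]$. By (7), $e_i=O(\eta)$. We obtain functions $\Delta_{hi}$ with coefficients $O(\eta)$ such that

$$P_1[\mathbf 1_h\Delta_{hi}(Y-g_{hi})]=(P_1-P_2)[\psi_{hi}].\tag{12}$$

The final routing rule is $K=K^1+\Delta$. For small $c_2$, it satisfies $|K_{hi}-K_i^0|\le\beta/2$, and hence $K_{hi}\ge\beta/2$.

**Step 4: Display.** On every piece of pool $G$, display

$$b_G=g_G-\frac{w\alpha}{4k}\,j_G\ \in\ [g_G-w\alpha/4,\ g_G).$$

Different pools receive different values. By (9), there are at most $M$ values.

**The output is aligned.** By (7), (10) and the bound on $\Delta$, we have $P[\mathbf 1_hK_{hi}(Y-t_{hi})]=O(\eta\nu_h)$. Piece $(h,i)$ has mass at least $\beta\nu_h/2$. So its true label mean is within $C_1\eta$ of $t_{hi}$, for a constant $C_1$. A cell is a union of pieces with the same target, so the same holds for cells.

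Take distinct cells $(h,b_G)$ and $(h',b_{G'})$ with $h\le h'$ and $b_G\le b_{G'}$. By Step 4, $g_G\le g_{G'}$.

- If $g_G<g_{G'}$, the second target exceeds the first by at least $w/2$.
- If $g_G=g_{G'}$, then $b_G\le b_{G'}$ gives $j_G\ge j_{G'}$, while $h\le h'$ gives $j_G\le j_{G'}$. Hence $G=G'$ and $h<h'$. The second target exceeds the first by at least $w/(4r)$.

In both cases,

$$p_{hb_G}-p_{h'b_{G'}}\le2C_1\eta-\frac w{4r}.$$

By the choice of $r$, we have $w/(4r)\ge(w^2/16)\min\{\alpha^{2/3},M/k\}$. So (1) gives $2C_1\eta\le\max\{\alpha,w/(4r)\}$ for small $c_2$. The difference above is then at most $\alpha$, and $B$ is $\alpha$-aligned with $\tilde{\mathcal S}_h=\{H=h\}$.

**The average calibration error is small.** By (12), and by (7) applied to $\Delta_{hi}$,

$$P[\mathbf 1_hK_{hi}(Y-g_{hi})]=P[\psi_{hi}]+(P_1-P_2)[\psi_{hi}]+O(\eta^2\nu_h).$$

Sum over each pool and use (11). This gives

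$$\mathrm{Cal}\le T+O(\eta^2)+\frac{w\alpha}4,\qquad\text{where }T=\sum_G\big|(P-P_2)[\Psi_G]\big| .$$

To bound $T$, condition only on a good first subsample. The functions $\Psi_G$ are then fixed, and $\sum_G|\Psi_G|\le1$ pointwise. By Cauchy–Schwarz,

$$\mathbb ET\le\sum_G\sqrt{P[\Psi_G^2]/n'}\le\sqrt{L/n'} .$$

Changing one observation changes $T$ by at most $2/n'$. By McDiarmid's inequality, with probability at least $1-\xi/2$,

$$T\le\sqrt{L/n'}+\sqrt{2\log(2/\xi)/n'} .$$

Since $\gamma\le1/k$ and $\delta_*\le\alpha^{2/3}$, the assumption on $n$ and (9) give $T=O(\alpha/\sqrt C)$. Also, $\eta^2\le c_2^2\alpha$ and $w\alpha/4\le\beta\kappa\alpha/8$. Therefore, with probability at least $1-\xi$, both subsamples are good and

$$\mathrm{Cal}\le\beta\kappa\alpha/2.\tag{13}$$

**The output satisfies Definition 1.** We construct the event $\mathcal S'$, which may depend on $P$. Let $\bar s_h=\mathbb E[S\mid H=h]$ and $\Gamma_h=\mathrm{Cov}(S,Y\mid H=h)$. For a pool $G$, put

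$$m_G=P(B=b_G),\qquad R_G=P[(Y-b_G)\mathbf 1\{B=b_G\}],\qquad D_G=\frac\beta2\sum_{(h,i)\in G}\nu_h|\Gamma_h| .$$

Then $D_G\ge\beta\kappa m_G/2$. Every piece of $G$ has mean within $w/2+C_1\eta\le w$ of $b_G$, so $|R_G|\le wm_G\le D_G$. Hence $x_G=|R_G|/(|R_G|+D_G)$ is at most $1/2$.

For $(h,i)\in G$, define

$$\tilde K_{hi}(s)=(1-x_G)K_{hi}(s)-x_G\,\frac\beta2\,\mathrm{sign}(R_G\Gamma_h)\,(s-\bar s_h).$$

Since $K_{hi}\ge\beta/2$ and $x_G\le1/2$, we have $0\le\tilde K_{hi}\le K_{hi}$. From each seed interval of length $K_{hi}(s)$, let $\mathcal S'$ retain the initial part of length $\tilde K_{hi}(s)$.

On $\mathcal S'$, the residual at $b_G$ is

$$(1-x_G)R_G-x_G\,\mathrm{sign}(R_G)D_G=0 .$$

The mass removed from pool $G$ is $x_Gm_G\le2|R_G|/(\beta\kappa)$. Since $\sum_G|R_G|=\mathrm{Cal}$, inequality (13) shows that the total mass removed is at most $\alpha$. So $B$ is $\alpha$-calibrated.

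**The output is accurate.** Let $p^0_{hi}=P[\mathbf 1_hK_i^0Y]/P[\mathbf 1_hK_i^0]$. By (7), $p^0_{hi}=\hat p_{hi}+O(\eta)$. So the value $b_{hi}$ displayed on piece $(h,i)$ is within $w$ of $p^0_{hi}$. We obtain

$$\begin{aligned}
\mathbb E(B-Y)^2&\le\sum_{h,i}P[\mathbf 1_hK_i^0(b_{hi}-Y)^2]+\tfrac1{2N}\\
&\le\sum_{h,i}P[\mathbf 1_hK_i^0(s_i-Y)^2]+w^2+\tfrac1{2N}\\
&\le\mathbb E(S-Y)^2+\tfrac4N+w^2+\tfrac1{2N}.
\end{aligned}$$

The first line uses $\sum_i|K_{hi}-K_i^0|\le1/(2N)$. The second holds because, on a piece of $K^0$, predicting $b_{hi}$ costs at most $w^2$ more than the best constant $p^0_{hi}$. The third uses (8). Since $N\ge10/\varepsilon$ and $w^2\le1/N$, the excess loss is at most $\varepsilon$. ∎

### A.4 Proof of Corollary 7

The bounds for aligned calibration are Theorems 5 and 6 with $M=\infty$, $\gamma=1/(2k)$ and $\xi=1/3$. The lower bound for multicalibration is Theorem 4(2).

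For its upper bound, run the algorithm of Appendix A.3 with $r=1$ and $\eta=c_2\alpha$. With $O(k\alpha^{-2}\log(2k))$ samples, both subsamples are good with probability at least $2/3$. Now $\varphi_h=o_G=w/4$, so every target equals its grid point. Each cell mean is therefore within $C_1\eta+w\alpha/4\le\alpha$ of its displayed value, and $B$ is $\alpha$-multicalibrated. The proof of accuracy is unchanged. ∎
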